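# Latent Geometry from Subsamples: Near-Minimax Rates for Log-Distance Embeddings of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much data is needed to build a latent space that mirrors the geometry of a distribution. We measure a map into $\mathbb R^k$ by its *log-stress*, the mean squared logarithmic distortion of a random pair, and we compete with the best of all measurable maps. For every distribution on every complete separable metric space, the optimal log-stress of $m$ random points differs from that of the whole distribution by $\tilde O(\min\{k/\sqrt m,\,m^{-1/4}\})$ in expectation. No bound on diameter, aspect ratio, moments or intrinsic dimension is needed. When the nonzero distances have aspect ratio at most $e^L$, we also learn an encoder for unseen points, with an additional error of $\tilde O(L^2/m)$. For fixed $k$ and $L\ge\ln4$, both rates are minimax optimal up to powers of $\log m$. The guarantees are statistical, and we do not claim polynomial running time.

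## 1 Introduction

A generative model is easier to fit when its latent distribution has the same geometry as the data. BourGAN, by Xiao, Zhong and Zheng [1], builds such a distribution by subsampling the data and applying Bourgain's embedding [2]. It then penalizes the generator by the squared difference between the logarithms of latent distances and data distances.

The analysis in [1] shows that $\tilde O(L^4/\varepsilon^4)$ samples determine the distribution of logarithmic distances to accuracy $\varepsilon$, where $e^L$ is the aspect ratio. That distribution does not record which pairs are close. So it leaves open the question on which the method rests:

> Does a small subsample reveal how well the whole distribution can be embedded, and how to embed it?

There is reason for doubt. An embedding of $m$ points has $mk$ free parameters. In a general metric space a new point may be far from every sample, and each sample may live at its own distance scale.

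**Technical contributions.** We answer the question for the penalty used in [1]. Write $S_k(\mu)$ for its least value over all maps from the data distribution $\mu$ to $\mathbb R^k$.

i) *Estimation.* The optimum on $m$ samples is within $\tilde O(k/\sqrt m)$ of $S_k(\mu)$ in expectation, for every $\mu$. It is also within $\tilde O(m^{-1/4})$, uniformly in $k$ (Theorem 4).

ii) *Learning.* If the aspect ratio is at most $e^L$, we construct an encoder with expected log-stress at most $S_k(\mu)+\tilde O(k/\sqrt m+L^2/m)$. It places a new point using only its distances to the samples (Theorem 6).

iii) *Optimality.* For fixed $k$, each of these terms in $m$ and $L$ is necessary up to logarithms (Theorem 7). Thus the aspect ratio is irrelevant to estimation, and it affects learning only once $L$ exceeds about $m^{1/4}$.

Two intermediate results may be useful elsewhere. Every labeling of a random subsample extends to the population at almost the same cost, for any bounded pairwise loss on a finite label set (Theorem 3). Also, the log-stress of $n$ points can be clipped at a polylogarithmic level without changing its minimum (Theorem 2).

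## 2 Related Work

**Embeddings and stress.** Log-stress goes back to Ramsay's formulation of multidimensional scaling [3]. Abraham, Bartal and Neiman [4] obtain constant average distortion for every finite metric, and beacon methods [5] embed most pairs from a few landmarks. These guarantees lose constant or larger factors relative to the best embedding. Bartal, Fandina and Neiman [6] analyze random projections under average measures of distortion.

For the related Kamada–Kawai objective, Demaine et al. [7] and Bakshi et al. [8] give approximation algorithms that take the whole dataset as input, with guarantees depending on the aspect ratio. Convergence under sampling has been studied for classical scaling [9, 10] and for raw stress on compact spaces [11].

**Subsampling pairwise objectives.** Dense constraint satisfaction problems can be estimated from a constant number of variables [12]. For fixed alphabets, $\tilde O(\varepsilon^{-4})$ variables suffice [13, 14]. For $q$ labels, $\mathrm{poly}(1/\varepsilon)\log q$ suffice [15]. The exponent $\varepsilon^{-2}$ was obtained for the cut norm by Rudelson and Vershynin [16], and for graph partition properties with a fixed number of parts by Shapira and Stagni [17].

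**Differences from prior methods.** Our label sets grow faster than any power of $m$, so we need the exponent $\varepsilon^{-2}$ together with polylogarithmic dependence on $q$. Theorem 3 gives $\tilde O(\varepsilon^{-2}\log^2q)$. Our loss is also unbounded and has no preferred scale, which calls for separate geometric arguments.

We borrow several tools. Lemma 10 combines Maurey's sampling argument with chaining, as in Zhang [18]. The extension uses exponential weights in the manner of Blackwell approachability [19]. The random cells follow Calinescu, Karloff and Rabani [20], and our label set is in the spirit of metric compression [21].

## 3 Encoders from Subsamples

**Rationale and overview.** We first embed a subsample optimally and round it to a fixed dictionary of latent vectors (Sec. 3.2). Each embedded sample imposes a cost on every possible placement of every other point. We place new points so that the average cost they impose is no larger than the one imposed by the subsample (Sec. 3.3). This controls all but a small fraction of pairs. Those pairs may still be distorted enormously, so a last step repairs them one scale at a time (Sec. 3.4).

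### 3.1 Metrics and Log-Stress

Let $(\mathbb M,d)$ be a complete separable metric space with a Borel probability measure $\mu$. For points $x\ne y$ with labels $z,z'\in\mathbb R^k$, the *log-ratio* is
$$t=\ln\frac{|z-z'|}{d(x,y)}\in[-\infty,\infty),$$
where $|\cdot|$ is the Euclidean norm. For $x=y$ we set $t=0$, whatever the labels. We write $t_f(x,y)$ when the labels come from a map $f$, and define
$$R_\mu(f)=\mathbb E_{x,y\sim\mu}\,t_f(x,y)^2,\qquad S_k(\mu)=\inf_{f:\mathbb M\to\mathbb R^k\text{ Borel}}R_\mu(f).$$

*Remark.* If $f$ is injective, then $R_\mu(f)$ is the penalty of [1] for the generator $f^{-1}$ on the latent law $f_*\mu$. The only differences are the base of the logarithm and the conditioning on distinct points.

We write $\mu_m$ for the empirical measure of $m$ independent samples. Throughout, $m$ and $n$ exceed a universal constant. The constants in $O(\cdot)$ are universal, as are $C,C_0,C_1,c$. We put $B_n=C_0\ln^3n$, with $C_0$ fixed by Theorem 2.

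We say that $\mathbb M$ has *range $L$* if its nonzero distances lie in $[1,e^L]$. Any space of aspect ratio at most $e^L$ has this form after rescaling, and it is countable. A *learner* knows $k$ and $L$, receives samples, and outputs a possibly random map on $\mathbb M$. It may use the metric only through distances to sample points.

### 3.2 Preprocessing: A Dictionary of Latent Vectors

A uniform grid has too many points when the distances span many scales. The following substitute is proved in Appx. A.2.

**Lemma 1.** *Let $k\le m$ and let $E$ be a nonempty finite set of integers. There is a set $Z_E\subset\mathbb R^k$, depending only on $E,m,k$, with*
$$\ln|Z_E|\le C\ln m\,(k\ln m+\ln|E|)$$
*and the following property. Suppose $z_1,\dots,z_m\in\mathbb R^k$ satisfy $\lceil\log_2|z_i-z_j|\rceil\in E$ whenever $z_i\ne z_j$. Then there are $z_1',\dots,z_m'\in Z_E$ with the same pairwise distances up to factors $1\pm m^{-2}$.*

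### 3.3 Extension to Unseen Points

This step works on any probability space $(X,\mu)$. Let $Z$ be a set of $q\ge2$ labels. Let $W(x,z;y,z')\in[0,1]$ be a measurable loss, symmetric in its two labeled points.

Draw independent samples $x_1,\dots,x_{2m},y_1,\dots,y_m$. Let $z_1,\dots,z_m\in Z$ be any labels computed from $x_1,\dots,x_m$, and put
$$u(x,z)=\frac1m\sum_{i\le m}W(x_i,z_i;x,z).$$
Set $\eta=\sqrt{(\ln q)/m}$. For $s=1,\dots,m$, define a probability vector on $Z$ for each $j\le2m$, and then a map $g_s:X\to Z$:
$$p_{s,j}(z)\ \propto\ \exp\Big(\eta\sum_{r<s}\big[W(y_r,g_r(y_r);x_j,z)-u(x_j,z)\big]\Big),$$
$$g_s(y)=\arg\min_{z'\in Z}\ \frac1{2m}\sum_{j\le2m}\sum_{z}p_{s,j}(z)\,W(y,z';x_j,z).$$
Ties are broken by a fixed order. The encoder labels $y$ by $g_s(y)$ for a uniformly random $s$. We denote by $\pi$ the resulting law of $(y,g_s(y))$ when $y\sim\mu$.

When $X$ is countable, we draw an independent index $s(y)$ once for each point. This gives a random map $g(y)=g_{s(y)}(y)$.

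### 3.4 Repair

Suppose $\mathbb M$ has range $L$, that $k\le m$, and that $g:\mathbb M\to\mathbb R^k$ is given. Put $B=B_m$ and $K=\lceil m^3e^{2B}\rceil$. Let $J$ be the least integer with $K^J\ge4e^L$. We use three further batches of $m$ samples.

**Cells.** Draw $\theta$ uniformly from $[1/4,1/2]$. For an integer $l$, let $c_l(x)$ be the index of the first point of batch one within distance $\theta K^l$ of $x$. If there is none, let $c_l(x)$ be the point $x$ itself. The cell of $x$ at level $l$ is
$$Q_l(x)=\{y:\ c_j(y)=c_j(x)\text{ for all }j\ge l\}.$$
The cells are nested and have diameter at most $K^l$. They are singletons for $l<0$ and equal $\mathbb M$ for $l\ge J$.

**Sources.** Let $\hat\mu$ be the empirical measure of batch two, and put $\tau=C_1(\ln m)/m$. The cell $Q_l(x)$ is *light* if $\hat\mu(Q_l(x))\le4\tau$, and *heavy* otherwise. A heavy cell is *stable* if
$$\hat\mu(Q_{l+4}(x))\le2\hat\mu(Q_l(x)).$$
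The *leader* of a cell is the first point of batch three that lies in it. The *source* $a_l(x)\in Q_l(x)$ is defined by the first applicable rule:

- if $l<0$ or $Q_l(x)$ is light, then $a_l(x)=x$;
- if $Q_l(x)$ is stable and has a leader, then $a_l(x)$ is that leader;
- otherwise $a_l(x)=a_{l-1}(x)$.

**Digits.** Draw $\xi$ uniformly from $[0,K^{J+1}]^k$, and put $[v]_j=K^j\lfloor(v+\xi)/K^j\rfloor$ coordinatewise. Draw independent uniform numbers $\omega_l(Q)\in[0,1]$, one for each level and cell. The final encoder is
$$F(x)=\sum_{l=-4}^{J-1}\Big([g(a_l(x))]_{l+1}-[g(a_l(x))]_{l+2}+K^{l-2}\omega_l(Q_l(x))\,e_1\Big).\tag{1}$$
Each point copies one base-$K$ digit from each of its sources. Points in a common heavy cell share their high digits, which limits expansion. The last term limits contraction.

## 4 Theoretical Analysis

We state the results here and prove them in the appendix.

**Range of log-ratios.** Concentration arguments need a bounded loss. Clipping might allow an embedding to abandon some pairs for the benefit of the others. The next theorem shows that this never helps.

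**Theorem 2.** *Let $x_1,\dots,x_n$ be points of a metric space, with repeats allowed, and let $\mu_n$ be their empirical measure. For every $k$,*
$$S_k(\mu_n)=\inf_{z_1,\dots,z_n\in\mathbb R^k}\ \frac1{n^2}\sum_{i,j}\min\{t_{ij}^2,B_n^2\},$$
*where $t_{ij}$ is the log-ratio of $(x_i,z_i)$ and $(x_j,z_j)$. Moreover, $S_k(\mu_n)$ is attained, and every minimizer $f$ satisfies $|t_f(x_i,x_j)|\le B_n$ for all $i,j$.*

**Generalization.** For measures on $X\times Z$, write $\langle\alpha,\alpha'\rangle=\iint W\,d\alpha\,d\alpha'$.

**Theorem 3.** *In the setting of Sec. 3.3, for every measurable rule choosing $z_1,\dots,z_m$,*
$$\mathbb E\langle\pi,\pi\rangle\le\mathbb E\,\frac1{m^2}\sum_{i,j\le m}W(x_i,z_i;x_j,z_j)+C\,\frac{\ln(mq)\ln m}{\sqrt m}.$$

The rule may search all $q^m$ labelings. Whatever value it finds is nearly attainable on the population.

**Number of subsamples.** Put $\rho(m,k)=\min\{k,m^{1/4}\}/\sqrt m$.

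**Theorem 4.** *For every Borel probability measure $\mu$ on a complete separable metric space and every $k\ge1$, we have $S_k(\mu)\le C$ and*
$$\mathbb E\,|S_k(\mu_m)-S_k(\mu)|\le C\rho(m,k)\ln^9m.$$

**Log-stress of the learned encoder.** Call a pair *bad* for $g$ if $|t_g|>2B_m$.

**Lemma 5.** *In the setting of Sec. 3.4, let $\beta$ be the probability that a random pair is bad for $g$. Then*
$$\mathbb E R_\mu(F)\le\mathbb E_{x,y}\min\{t_g^2,4B^2\}+CB^2\ln^3m\,\Big(\beta+\frac1m\Big)+C\,\frac{L^2\ln m}{m}.$$

**Theorem 6.** *There is a learner with the following guarantee. For every distribution $\mu$ on a space of range $L$ and every $k\ge1$, it uses $6m$ samples and outputs $F:\mathbb M\to\mathbb R^k$ with*
$$\mathbb E R_\mu(F)\le S_k(\mu)+C\rho(m,k)\ln^{12}m+C\,\frac{L^2\ln m}{m}.$$

**Lower bounds.** For fixed $k$, Theorems 4 and 6 can be improved only by logarithmic factors.

**Theorem 7.** *Let $k\ge1$.*

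*(a) Every estimator of $S_k(\mu)$ from $m$ samples has expected absolute error at least $c/\sqrt m$ for some $\mu$ on a fixed four-point space.*

*(b) There is $c_k>0$ with the following property. For every $L\ge\ln4$ and every learner using $m$ samples, some $\mu$ on a finite space of range $L$ satisfies*
$$\mathbb E R_\mu(F)-S_k(\mu)\ge c_k\Big(\frac1{\sqrt m}+\frac{L^2}m\Big).$$

## 5 Conclusion

In fixed dimension, $\tilde\Theta(\varepsilon^{-2})$ samples are necessary and sufficient to estimate the best log-stress of an arbitrary distribution to accuracy $\varepsilon$. On spaces of range $L\ge\ln4$, learning an encoder that comes within $\varepsilon$ of it takes $\tilde\Theta(\varepsilon^{-2}+L^2/\varepsilon)$ samples. The best dependence on $k$ remains open. Our learner solves a nonconvex problem on the subsample, and our results do not address adversarial training.

## A Proofs of the Results in Sections 3 and 4

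### A.1 Notations and Preliminaries

We use three standard facts.

**(F1)** Suppose each of $N$ random variables is an average of $m$ martingale differences bounded by $a$. Then their maximum has expectation at most $a\sqrt{2\ln N/m}$.

**(F2)** Run exponential weights for $m$ rounds on $q$ actions, with gains in $[-1,1]$ and $\eta=\sqrt{(\ln q)/m}$. Its average gain is at least that of the best action minus $2\sqrt{(\ln q)/m}$ [19, Theorem 2.2].

**(F3)** Fix a countable class of sets of VC dimension at most two, and let $\tau=C_1(\ln m)/m$ with $C_1$ large. With probability at least $1-1/(2m)$, every set $Q$ in the class satisfies $\mu_m(Q)\le2\mu(Q)+\tau$ and $\mu(Q)\le2\mu_m(Q)+\tau$ [22, Theorem 5.1].

The next two lemmas are versions of facts in [23] and [6].

**Lemma 8.** *Every metric on at most $n$ points has a map $h$ into $\mathbb R$ with $|t_h|\le\ln n$ on all pairs.*

*Proof.* We construct $h$ inductively, with image diameter equal to the weight of a minimum spanning tree. Delete a longest tree edge, of length $w$. Place the images of the two parts side by side with a gap of $w$. For points in different parts, both the original distance and the new distance lie in $[w,nw]$. ∎

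**Lemma 9.** *For $k'\le k$ we have $S_k(\mu)\le S_{k'}(\mu)\le S_k(\mu)+2/k'$.*

*Proof.* The first inequality is clear. For the second, let $G$ be a $k'\times k$ standard Gaussian matrix. For $v\ne0$, the variable $\ln(|Gv|/|v|)$ has the law of $\ln\chi_{k'}$. Its variance is $\sum_{j\ge0}(k'+2j)^{-2}\le2/k'$. Rescale $G$ so that its mean is zero. Then $\mathbb E R_\mu(Gf)\le R_\mu(f)+2/k'$. ∎

**Lemma 10.** *Let $I$ and $Z$ be finite sets, and let $N\ge\max\{|I|,m|Z|\}$. Suppose $w(i,z,\kappa)\in[-1,1]$ for $i\le m$, $z\in Z$, $\kappa\in I$. For a probability vector $\alpha$ on $I$, put*
$$\varphi_\alpha(i)=\min_z\sum_\kappa\alpha_\kappa w(i,z,\kappa).$$
*For independent uniform signs $\sigma_i$,*
$$\mathbb E\sup_\alpha\frac1m\sum_i\sigma_i\varphi_\alpha(i)\le C\,\frac{\ln N\ln m}{\sqrt m}.$$
*The same holds with $\max$ in place of $\min$.*

*Proof.* Put $\delta_l=\sqrt{2\ln(4N)/2^l}$. Sample $2^l$ elements from $\alpha$, and apply Hoeffding's inequality with a union bound over $(i,z)$. This gives an average $\alpha_l$ of $2^l$ point masses with $\|\varphi_\alpha-\varphi_{\alpha_l}\|_\infty\le\delta_l$.

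Set $\varphi_{\alpha_{-1}}=0$. As $\alpha$ varies, the increment $\varphi_{\alpha_l}-\varphi_{\alpha_{l-1}}$ takes at most $N^{2^{l+1}}$ values, each of supremum norm at most $3\delta_l$. By (F1), it contributes at most
$$3\delta_l\sqrt{2^{l+2}\ln N/m}=O(\ln N/\sqrt m).$$
Sum over $0\le l\le\lceil\log_2m\rceil$. The remainder is $O(\sqrt{\ln N/m})$. For maxima, negate $w$ and the signs. ∎

### A.2 Proof of Lemma 1

Let $V$ be the union over $e\in E$ of the sets
$$\{v\in2^em^{-5}\mathbb Z^k:\ |v|\le2^{e+1}\}.$$
Then $0\in V$ and $|V|\le|E|(4m^5+1)^k$. Let $Z_E$ consist of all sums of $\lfloor\log_2m\rfloor$ elements of $V$. This gives the size bound. Every difference $v=z_i-z_j$ lies within $m^{-4}|v|$ of $V$.

Run single-linkage clustering on $z_1,\dots,z_m$, starting with each index as its own root. When two clusters merge, make the root of the smaller one a child of the root of the larger one. The final tree has depth at most $\log_2m$. Round each edge vector to $V$, and let $z_i'$ be the sum of the rounded vectors from the root to $i$.

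Suppose $i$ and $j$ first join in a merge with gap $\gamma$. Then $|z_i-z_j|\ge\gamma$, and the merged cluster has diameter at most $m\gamma$. The tree path from $i$ to $j$ stays in that cluster and has at most $m$ edges. Its total rounding error is at most $m\cdot m^{-4}\cdot m\gamma\le m^{-2}|z_i-z_j|$. ∎

### A.3 Proof of Theorem 2

Put $\nu=\ln n$, $b=50\nu^2$ and $B=B_n$. Let $\ell(t)$ be the square of the point of $[-b,B]$ nearest to $t$. This function is $2B$-Lipschitz and is at most $\min\{t^2,B^2\}$. Write $\ell_{ij}=\ell(t_{ij})$ and $H(z)=\sum_{i<j}\ell_{ij}$.

For each distinct point independently, give all its copies the label of a uniformly random copy. This preserves the expectation of $H$. So we may restrict to labelings that agree on copies.

We show that every such labeling with $H(z)\le\inf H+1$ has $-b<t_{ij}<B$ for all pairs. This implies the theorem. On these labelings $H$ equals the unclipped cost, so all the infima agree. The labelings form a bounded set modulo translations, so a minimizer exists. Every unclipped minimizer also minimizes $H$, so it obeys the same bounds.

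Let $h$ be the map of Lemma 8.

**Step 1: contraction.** Let $N(s)$ count the unordered pairs with $t\le-s$, and suppose $N(b)\ge1$. Since $N\le n^2$, there is an integer $1\le j\le3\nu+1$ with
$$N(15\nu j)\le2N(15\nu(j+1)).$$
Put $s=15\nu j+4\nu$. Then $s+11\nu\le b$ and $N(s-4\nu)\le2N(s+11\nu)$.

Consider $z_i'=z_i+\zeta e^{-s}h(x_i)e_1$ with $\zeta\in[1,2]$. For a given pair, the inequality
$$|z_i'-z_j'|\ge n^{-2}e^{-s}|h(x_i)-h(x_j)|$$
fails only for $\zeta$ in an interval of length at most $2n^{-2}$. There are fewer than $n^2/2$ pairs, so some $\zeta$ satisfies all these inequalities. Every new log-ratio is then at least $-s-3\nu$. There are three kinds of pairs.

- If $t>-s+4\nu$, the log-ratio changes by at most $4n^{-3}$. These pairs add at most $4B/n\le1$ to $H$ in total.
- If $-s-11\nu<t\le-s+4\nu$, the new log-ratio lies in $[-s-3\nu,0]$. The loss rises by at most $(s+3\nu)^2-(s-4\nu)^2\le14s\nu$.
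- If $t\le-s-11\nu$, the new log-ratio lies in the same interval. The loss falls by at least $(s+11\nu)^2-(s+3\nu)^2\ge16s\nu$.

There is at least one pair of the third kind, and there are at least as many as of the second kind. So $H$ falls by at least $2s\nu-1>1$, a contradiction. Hence all log-ratios exceed $-b$.

**Step 2: two nested balls.** Suppose the largest log-ratio is at least $B$, and let the pair $x,y$ attain it. Put $d_0=d(x,y)$, $D=|z_x-z_y|$ and $\Gamma=n^5e^b$. Balls below are closed and counted with multiplicity.

A count between $1$ and $n$ can grow by a factor of $1.01$ at most $101\nu$ times. So some $R=2d_0\Gamma^j$ with $0\le j\le101\nu$ satisfies
$$|U^+|\le1.01|U|,\qquad U=\mathrm{Ball}(x,R),\quad U^+=\mathrm{Ball}(x,\Gamma R).$$
One of $x,y$, call it $p$, has $|z_p-z_w|\ge D/2$ for at least half of the points $w\in U$. By the same counting, some $r=2^{-j}d_0$ with $2\le j\le101\nu+2$ satisfies
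$$|A^+|\le1.01|A|,\qquad A=\mathrm{Ball}(p,r),\quad A^+=\mathrm{Ball}(p,2r)\subset U.$$

The number $P=b+\ln(4nR/r)$ is $O(\nu^3)$, with a constant independent of $C_0$. We fix $C_0$ so that $B\ge100P$, and put $M=|U|B^2$.

By maximality of the pair $x,y$, all labels in $A$ lie within $D/4$ of $z_p$. Thus for $a\in A$ and the points $w$ just mentioned,
$$t_{aw}\ge B-\ln(8R/d_0)\ge0.99B.$$
Those points $w$ lie outside $A$. So the pairs between $A$ and $U\setminus A$ cost at least $0.49|A|M$.

**Step 3: three random moves.** For $S,T\in\{A,U\}$, define the move $S\leftarrow T$ as follows. Fix $s_0\in S$, draw $v$ uniformly from $T$, and relabel each $s\in S$ by
$$z_v+(h(s)-h(s_0))e_1.$$
The offsets have length at most $2nR$. After the move, a pair inside $S$ costs at most $\nu^2$. The pairs between a given $s\in S$ and $U^+\setminus U$ cost at most $0.01M$ in total.

For $w\notin U^+$ we have $d(s,w)/d(v,w)=1+O(1/\Gamma)$. Step 1 also gives $|z_v-z_w|\ge n^5R/2$. So the new loss of the pair $s,w$ is $\ell_{vw}+O(Bn^{-4})$.

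Define
$$V_T=\frac1{|T|}\sum_{v\in T}\sum_{w\notin U^+}\ell_{vw},\qquad I=\frac1{|U|}\sum_{v,w\in U}\ell_{vw}.$$
Let $\Delta(S\leftarrow T)$ be the expected change of $H$, divided by $|S|$. The bounds above give
$$\Delta(U\leftarrow U)\le-I/2+0.02M,$$
$$\Delta(U\leftarrow A)\le V_A-V_U-I/2+0.02M.$$

For the move $A\leftarrow U$, we must also bound the new losses between $a\in A$ and $w\in U\setminus A$. The points $w\in A^+\setminus A$ contribute at most $0.01M$ for each $a$.

For $w\in U\setminus A^+$ we have $d(a,w)\ge r$, while the new latent distance is at most $4nRe^{\max\{t_{vw},0\}}$. Negative log-ratios cost at most $b^2\le P^2$. So the new loss is at most
$$(\sqrt{\ell_{vw}}+P)^2\le\ell_{vw}+0.03B^2.$$
Subtracting the old cost found in Step 2 gives
$$\Delta(A\leftarrow U)\le V_U-V_A+I-0.43M.$$

The three bounds sum to $-0.39M$. Some outcome of one of the moves therefore lowers $H$ by at least $0.13M>1$, a contradiction. ∎

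### A.4 Proof of Theorem 3

Put $\delta=\ln(mq)\ln m/\sqrt m$. For a family $p=(p_j)_{j\le2m}$ of probability vectors on $Z$, let
$$\varphi_p(y)=\min_{z'}\frac1{2m}\sum_{j\le2m}\sum_zp_j(z)W(y,z';x_j,z).$$
We first claim that
$$\mathbb E\sup_p\Big[\int\varphi_p\,d\mu-\frac1m\sum_{i\le m}\varphi_p(x_i)\Big]=O(\delta).\tag{2}$$
By Jensen's inequality, we may replace the integral by an average over fresh samples $x_1',\dots,x_m'$. Enlarge the class of functions by allowing any probability vector on the $3mq$ labeled points built from the $x_j$ and the $x_i'$. Swapping $x_i$ with $x_i'$ changes neither this enlarged class nor the joint law of the samples. We may therefore insert random signs, and Lemma 10 gives (2).

Next define
$$v(x,z)=\frac1m\sum_sW(y_s,g_s(y_s);x,z),\qquad e(x)=\max_z\,[v(x,z)-u(x,z)].$$
Apply (F2) for each $j$ and average over $j$. In round $s$, the weighted average of the terms $W(y_s,g_s(y_s);x_j,z)$ equals $\varphi_{p_s}(y_s)$. The weighted average of the terms $u(x_j,z)$ is at least $m^{-1}\sum_{i\le m}\varphi_{p_s}(x_i)$. Hence
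$$\frac1{2m}\sum_{j\le2m}e(x_j)\le\frac1m\sum_s\Big[\varphi_{p_s}(y_s)-\frac1m\sum_{i\le m}\varphi_{p_s}(x_i)\Big]+2\sqrt{\frac{\ln q}m}.$$
The sample $y_s$ is independent of $(p_s,x_1,\dots,x_{2m})$. By (2), the right side has expectation at most $O(\delta)$.

Now condition on $x_1,\dots,x_m$ and $y_1,\dots,y_m$. Whatever labels these points receive, $e/2$ belongs to the class of maxima in Lemma 10, with $I$ consisting of the $4mq$ triples (sign, point, label). This class does not depend on $x_{m+1},\dots,x_{2m}$. Symmetrization gives
$$\mathbb E\Big[\int e\,d\mu-\frac1m\sum_{j>m}e(x_j)\Big]\le O(\delta).$$
Combining the last two bounds,
$$\mathbb E\Big[\frac1m\sum_{j\le m}e(x_j)+\int e\,d\mu\Big]\le O(\delta).\tag{3}$$

Let $\alpha$ and $\alpha'$ be the empirical measures of $(x_i,z_i)_{i\le m}$ and $(y_s,g_s(y_s))_{s\le m}$. By symmetry of $W$,
$$\langle\pi,\pi\rangle-\langle\alpha,\alpha\rangle=\langle\alpha'-\alpha,\pi+\alpha\rangle+\langle\pi-\alpha',\pi+\alpha\rangle.$$
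The first term is at most the bracket in (3).

For the second term, condition on all the $x_j$. This fixes the $X$-marginal of $\pi+\alpha$. For each fixed $(x,z)$, the pairing of $\pi-\alpha'$ with the point mass at $(x,z)$ is an average of $m$ martingale differences bounded by one. Take the maximum over $z$, apply (F1), and integrate over $x$. The expected second term is at most $2\sqrt{2\ln q/m}$. ∎

### A.5 Proof of Theorem 4

We first pass from large samples to a measurable map.

**Lemma 11.** *Along an infinite independent sample, $S_k(\mu)\le\liminf_nS_k(\mu_n)$ almost surely.*

*Proof.* Almost surely $\mu_n\to\mu$ weakly. Pass to a subsequence on which $S_k(\mu_n)$ tends to its lower limit $S$, which we may assume finite. Let $f_n$ be minimizers.

Fix a ball of $\mu_n$-mass at least $1/2$ for all large $n$. It contains a sample point $o_n$ with $\int t_{f_n}(o_n,y)^2\,d\mu_n(y)\le2S_k(\mu_n)$. Translate so that $f_n(o_n)=0$. For every $T>0$ we then have $|f_n(y)|\le e^Td(o_n,y)$ outside a set of $\mu_n$-mass $2S_k(\mu_n)/T^2$.

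So the laws of $(y,f_n(y))$ under $\mu_n$ are tight. Let $\pi$ be a limit point, whose first marginal is $\mu$. The function $t^2$ of two labeled points is nonnegative and lower semicontinuous. Hence $\mathbb E_{\pi\otimes\pi}t^2\le S$.

It remains to replace $\pi$ by a map. Write $\pi$ as the law of $(x,\phi(x,\mathbf b))$, where $\phi$ is measurable and $\mathbf b$ is an independent sequence of fair bits. Fix $\varepsilon>0$. Since $t=0$ when $d=0$, there are $\eta_j\downarrow0$ with
$$\mathbb E_{\pi\otimes\pi}[t^2;\ d\le\eta_j]\le\varepsilon4^{-j}\qquad(j\ge1).$$
For each $j$, partition $\mathbb M$ into countably many Borel sets of diameter at most $\eta_j$, and give each set an independent fair bit. Let $\mathbf b(x)$ list the bits of the sets containing $x$, and put $f(x)=\phi(x,\mathbf b(x))$.

For $x\ne y$, let $N$ be the number of indices $j$ with $d(x,y)\le\eta_j$. The law of $(\mathbf b(x),\mathbf b(y))$ has density at most $2^N$ with respect to two independent sequences. Therefore
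$$\mathbb E R_\mu(f)\le\mathbb E_{\pi\otimes\pi}[2^Nt^2]\le S+\sum_{j\ge1}2^j\varepsilon4^{-j}=S+\varepsilon.\qquad∎$$

*Proof of Theorem 4.* By Lemma 9, applied to both $\mu$ and $\mu_m$, we may assume $k\le m^{1/4}$. Put $s(m)=\mathbb E S_k(\mu_m)$. Restricting any map to the sample shows that $s(m)\le S_k(\mu)$.

Let $n=m^3$ and $B=B_n$. Condition on $n$ samples, and regard their index set as a uniform probability space. Let $E$ consist of the integers within $2B+1$ of the binary logarithm of some nonzero distance among them. If there is no such distance, take $E=\{0\}$. Lemma 1 gives $\ln|Z_E|=O(k\ln^2m)$.

Apply Theorem 3 on this finite space, with labels $Z_E$ and loss $W=\min\{t^2,B^2\}/B^2$. Label the $m$-point subsample by rounding one of its minimizers into $Z_E$. Theorem 2 ensures that Lemma 1 applies, and rounding adds $O(B/m^2)$ to the log-stress.

The loss vanishes on equal indices. So the random map $g$ of Sec. 3.3 has expected loss $\langle\pi,\pi\rangle$. Theorem 2, now applied to the $n$ points, yields
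$$S_k(\mu_n)\le\mathbb E[S_k(\text{subsample})\mid\mu_n]+O\Big(\frac{k\ln^9m}{\sqrt m}\Big).$$

The $m$ sampled indices are distinct with probability at least $1-1/m$. On that event the subsample has the law of $m$ independent points from $\mu$. In all cases its optimum is at most $\ln^2m$, by Lemma 8. Hence
$$s(m^3)\le s(m)+O(k\ln^9m/\sqrt m).$$
Sum this inequality along $m,m^3,m^9,\dots$. Lemma 11 and Fatou's lemma give
$$s(m)\le S_k(\mu)\le s(m)+O(k\ln^9m/\sqrt m).\tag{4}$$
Taking $k=1$ and $m$ a universal constant shows $S_1(\mu)\le C$, and hence $S_k(\mu)\le C$ for every $k$.

Finally, by the clipped formula of Theorem 2, changing one sample changes $S_k(\mu_m)$ by at most $2B_m^2/m$. The Efron–Stein inequality bounds its standard deviation by $O(\ln^6m/\sqrt m)$. Together with (4), this proves the theorem. ∎

### A.6 Proof of Lemma 5

Draw $x,y\sim\mu$. Only $x\ne y$ matters. Let $i\in\{0,\dots,J\}$ be the least level at which they share a cell, so that $d(x,y)\le K^i$. Note that $\ln K=O(B)$.

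**Bounds that always hold.** Condition on everything except the variables $\omega$. Those at level $i-1$ give
$$\Pr(|F(x)-F(y)|\le sK^{i-3})\le2s\qquad(s>0).$$
So the negative part of $t_F$ has conditional second moment $O(B^2)$. Also $|F(x)-F(y)|\le2\sqrt kK^{J+1}$, so $t_F\le L+O(B)$. Thus an event of probability $\gamma$ that does not involve $\omega$ contributes $O(\gamma(L^2+B^2))$ to $\mathbb E t_F^2$.

**Masses and leaders.** Any two cells are nested or disjoint, so the cells have VC dimension at most two. Given batch one and $\theta$, (F3) holds for batches two and three with probability at least $1-1/m$. On that event:

- light cells have $\mu(Q)\le9\tau$;
- heavy cells have $\mu(Q)>\tau$ and $\hat\mu(Q)/3\le\mu(Q)\le3\hat\mu(Q)$;
- every heavy cell has a leader.

At a cost of $O((L^2+B^2)/m)$, we may therefore assume the first two properties and extend batch three to an infinite independent sequence. The leader of a heavy cell $Q$ then has law $\mu(\cdot\mid Q)$, and leaders of disjoint cells are independent.

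**Regular pairs.** Call the pair *regular* if $d(x,y)\ge K^{i-2}$ and $Q_i(x)$ is heavy. The second condition fails with probability at most $9\tau$, since $y$ must then lie in the maximal light cell of $x$.

Suppose the first condition fails. Since $c_{i-1}(x)\ne c_{i-1}(y)$, there are two possibilities.

- No point of batch one lies within $\theta K^{i-1}$ of $x$. Then $y$ is closer to $x$ than all those points, which has probability at most $1/(m+1)$.
- Some point $o$ of batch one lies within $\theta K^{i-1}$ of exactly one of $x,y$. Then $|d(x,o)K^{-j}-\theta|<1/K$ for some $j$. For each $o$ at most one $j$ is possible, so this has probability at most $8m/K$.

Irregular pairs therefore contribute $O((L^2+B^2)\ln m/m)$.

For a regular pair, one of the levels $i,i+4,\dots,i+4\lceil\log_2m\rceil$ is stable. From that level upward, $x$ and $y$ have the same sources, and their terms in (1) cancel. Hence
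$$t_F\le O(B\ln m)\quad\text{on regular pairs.}\tag{5}$$

**Comparison with $g$.** Put $x'=a_{i-4}(x)$ and $y'=a_{i-4}(y)$.

Fix the cells and $\hat\mu$. Starting from any given level and descending, stop at the first cell that is light, stable, or of negative level. These *stopping cells* form a partition. On each of them, the source is either the point itself or the leader. So taking sources preserves the conditional law of $\mu$ on each stopping cell.

Given $i$ and the two disjoint cells $Q_{i-1}(x)$ and $Q_{i-1}(y)$, it follows that $x',y'$ are independent samples from those cells, just as $x,y$ are. Therefore $(x',y')$ has the same law as $(x,y)$.

Call a regular pair *successful* if the following hold:

- **(S1)** $(x',y')$ is not bad, and $[g(x')]_{i+1}=[g(y')]_{i+1}$.
- **(S2)** For $l=i-3,i-2,i-1$, we have $[g(a_l(x))]_{l+1}=[g(a_{l-1}(x))]_{l+1}$, and likewise for $y$.

Equality of $[\cdot]_j$ implies equality of $[\cdot]_{j'}$ for all $j'\ge j$. So by (S2), the digits of $F(x)$ with $i-4\le l\le i-1$ are those of $g(x')$, and likewise for $y$.

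The digits with $l\ge i$ cancel in $F(x)-F(y)$. Indeed, if some level in $[i,l]$ is stable, the two sources coincide. Otherwise they are $a_{i-1}(x)$ and $a_{i-1}(y)$, whose images have the same $[\cdot]_{i+1}$ by (S1) and (S2). Telescoping gives
$$\big|F(x)-F(y)-(g(x')-g(y'))\big|\le4\sqrt kK^{i-3}.$$
We also have $|d(x',y')-d(x,y)|\le2K^{i-4}$ and $|g(x')-g(y')|\ge e^{-2B}K^{i-2}/2$. Thus $t_F(x,y)=t_g(x',y')+O(m^{-2})$. Successful pairs contribute at most $\mathbb E\min\{t_g^2,4B^2\}+O(B/m^2)$.

**Probability of failure.** If $|v-v'|\le e^{2B}K^l$ and $l\le J$, the random shift $\xi$ gives
$$\Pr([v]_{l+1}\ne[v']_{l+1})\le\sqrt ke^{2B}/K\le m^{-2}.\tag{6}$$
So (S1) fails with probability at most $\beta+m^{-2}$.

Apart from events covered by (6), condition (S2) fails for $x$ at level $l$ only if $Q=Q_l(x)$ is stable and $(a_l(x),a_{l-1}(x))$ is bad. Let $\beta(Q)$ be the $\mu\otimes\mu$-mass of the bad pairs in $Q\times Q$.

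Consider the stopping cell of $x$ from level $l-1$. If it supplies its leader and contains the leader of $Q$, the two sources coincide and are not bad. In every other case, $a_{l-1}(x)$ is a sample from that stopping cell, independent of the leader of $Q$. So, given $x\in Q$, the two sources are bad with probability at most $\beta(Q)/\mu(Q)^2$.

Level $l$ occurs in (S2) only if $y\in Q^+\setminus Q$, where $Q^+$ is the ancestor of $Q$ at level $l+4$. The total probability is thus at most
$$\sum_l\sum_{Q\text{ stable at level }l}\beta(Q)\frac{\mu(Q^+\setminus Q)}{\mu(Q)}\ \le\ \beta\,\sup_x\sum_{l:\,Q_l(x)\text{ stable}}\Big(\frac{\mu(Q_{l+4}(x))}{\mu(Q_l(x))}-1\Big).$$
Each ratio on the right lies in $[1,18]$, so each summand is at most $18$ times the logarithm of the ratio. Over all heavy levels, these logarithms telescope to at most $4\ln(1/\tau)\le4\ln m$. The same argument applies to $y$.

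A pair is therefore regular and unsuccessful with probability $O(\beta\ln m+m^{-2})$. By (5) and the bound on the negative part of $t_F$, such pairs have conditional expected loss $O(B^2\ln^2m)$. Adding all contributions proves the lemma. ∎

### A.7 Proof of Theorem 6

By Lemma 9 we may assume $k\le m^{1/4}$. Put $B=B_m$, and let $E$ be the set of integers in $[-2B-1,\,2(L+B)+1]$.

Run Sec. 3.3 with labels $Z_E$, loss $W=\min\{t^2,4B^2\}/(4B^2)$, and a rounded minimizer on the first $m$ samples. This uses $3m$ samples. Lemma 1 and Theorems 2 and 3 give a random map $g$ with
$$\mathbb E\min\{t_g^2,4B^2\}\le S_k(\mu)+\varepsilon,\qquad\varepsilon=C\,\frac{(k\ln m+\ln(L+2))\ln^8m}{\sqrt m}.$$

Conversely, restrict any fixed $g$ to $m$ fresh samples. Theorem 2 and (4) give
$$\mathbb E_{x,y}\min\{t_g^2,B^2\}\ge s(m)\ge S_k(\mu)-\varepsilon.$$
The difference of the two clipped losses is nonnegative, and it equals $3B^2$ on bad pairs. Hence $3B^2\,\mathbb E\beta\le2\varepsilon$.

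Now apply Lemma 5 with $3m$ further samples. The expected excess over $S_k(\mu)$ is
$$O(\varepsilon\ln^3m+L^2\ln m/m).$$
If $L\le m$, the term $\ln(L+2)$ is absorbed by $k\ln m$. If $L>m$, its contribution is absorbed by $L^2/m$. Both stages use only distances to sample points. ∎

### A.8 Proof of Theorem 7

**Part (a).** Take the four-cycle with its path metric. For four Euclidean points, the squared diagonals sum to at most the squared sides. So every embedding has a pair with $|t|\ge(\ln2)/4$. The uniform measure therefore has $S_k\ge(\ln2)^2/128$, whereas a point mass has $S_k=0$.

Join the square roots of these two probability vectors by a great-circle arc, which has length $\pi/3$. Cut it into $\lceil2\sqrt m\rceil$ equal parts. Some two consecutive measures have optima differing by $\Omega(1/\sqrt m)$.

Their $m$-fold products have Hellinger affinity at least $\cos^m(\pi/(6\sqrt m))\ge0.86$, and hence total variation distance at most $0.6$. The two-point testing bound gives (a).

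**Part (b), the term $1/\sqrt m$.** In $\mathbb R^k$, take $k$ *anchors* forming a regular simplex of side one, centered at the origin of the hyperplane $e_1^\perp$. Add the points $p=2e_1$, $p'=-2e_1$ and $x=e_1$. Use Euclidean distances, except that $d(x,p)=3$. This is a metric of range $\ln4$, and exchanging $p$ with $p'$ is an isometry.

Give each anchor weight $1$, give $p$ and $p'$ weight $w$, and give $x$ weight $w^2$. Summed over unordered pairs, the identity map has weighted cost $w^3\ln^23$.

All pairs other than $xp$ and $xp'$ have weight at least $w^2$. So for a minimizer, their log-ratios tend to zero as $w\to0$. Distances to the anchors determine a point up to reflection. Hence one of the losses on $xp,xp'$ tends to $\ln^23$ and the other tends to zero. All remaining pairs together then cost $o(w^3)$.

Fix $w$ so small that, in a minimizer, the pairs containing $p$ and the pairs containing $p'$ have different total costs. Let $\mu^0$ be the normalized measure. Define $\mu^\pm$ by multiplying the masses of $p$ and $p'$ by $1\pm\eta$ and $1\mp\eta$.

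Using this minimizer or its composition with the exchange, we get
$$S_k(\mu^\pm)\le S_k(\mu^0)-\gamma\eta$$
for some $\gamma=\gamma(k)>0$. On the other hand, every map $f$ satisfies
$$R_{\mu^+}(f)+R_{\mu^-}(f)\ge2(1-\eta^2)S_k(\mu^0).$$
For small $\eta$, the two excess risks of any map therefore sum to at least $\gamma\eta$. Take $\eta$ to be a small multiple of $1/\sqrt m$, depending on $k$. The two sample laws are then within total variation distance $1/2$, so one expected excess is at least $\gamma\eta/4$.

**Part (b), the term $L^2/m$.** The first term dominates unless $L\ge m^{1/4}$, so assume this. Take the uniform measure on $4m$ points and a uniformly random perfect matching. Matched points, called *twins*, are at distance $1$. All other distances equal $e^L$.

Let $S^*$ be the optimal log-stress of $2m$ equidistant points. For any map, the non-twin pairs contribute at least $S^*$, as one sees by keeping a random member of each twin pair.

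Also $S_k(\mu)\le S^*+1/m$. Indeed, by Theorem 2, an optimal embedding of $2m$ points at mutual distance $e^L$ has all distances at least $e^{L-B_{2m}}$. Split each point into two at distance one. This changes the non-twin log-ratios by $O(e^{B_{2m}-L})$, and the twins cost nothing.

Condition on everything the learner sees and on its random choices. A set $U$ of at least $2m$ points consists of neither samples nor their twins, and the matching on $U$ is still uniform. Let $\zeta=\ln|F(x)-F(y)|$ for a uniformly random pair of distinct points of $U$.

Twin pairs in $U$ have total mass at least $1/(8m)$, and non-twin pairs in $U$ have total mass at least $1/8$. Using $S_k(\mu)\le C$, the conditional expected excess is at least
$$\max\Big\{\frac{\mathbb E\zeta^2}{8m}-\frac1m,\ \ \frac{\mathbb E(\zeta-L)^2}8-C\Big\}.$$
One of the two expectations is at least $L^2/4$. So the expected excess is $\Omega(L^2/m)$, and the same holds for some fixed matching. Taking the worse of the two constructions proves (b). ∎
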